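# Single or double estimation in a characterizing PDE? Sharp sample size comparisons of tests for multivariate normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The characteristic function of the standard normal law in $\mathbb R^d$ solves $\Delta f=(\|t\|^2-d)f$. Dörr, Ebner and Henze obtained two tests for normality by estimating $f$ on one side or on both sides of this equation, and they asked how this choice affects the power. We determine how many observations either test may need against an alternative that the other detects with $N$ observations. The alternatives are subject only to a bound on the sixth moment. Let $d\ge2$, and let the weight function be $\exp(-a\|t\|^2)$. Single estimation may need $\exp(cN^{1/(d+3)})$ observations, whatever the value of $a$. For double estimation with $a<1$, the worst case is of order $N$ if $d\le3$, $N\log\log N$ if $d=4$, and $N(\log N)^{(d-4)/2}$ if $d\ge5$. For $a\ge1$ it is $N^{\kappa(a)+o(1)}$, with an explicit exponent. Each of these orders is sharp. The same orders hold relative to the BHEP test, and part of the theory extends to other characterizing equations.

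## 1 Introduction

A differential equation that characterizes a distribution can be turned into a goodness-of-fit test in more than one way. Each occurrence of the unknown function may be replaced either with an estimator or with its known value under the hypothesis. Dörr, Ebner and Henze [4] raised the question of what this choice does to the resulting test. They studied it by simulation for two tests of multivariate normality. This paper gives a theoretical answer.

Let $X_1,\ldots,X_n$, $n\ge d+1$, be i.i.d. random vectors with an absolutely continuous distribution on $\mathbb R^d$. The hypothesis $H_0$ states that this distribution is normal. With $\overline X_n$ and $S_n$ denoting the sample mean and the sample covariance matrix (with divisor $n$), put
$$Y_{n,j}=S_n^{-1/2}(X_j-\overline X_n),\qquad \psi_n(t)=\frac1n\sum_{j=1}^n\exp({\rm i}t^\top Y_{n,j}).$$
We write $\gamma$ for the standard normal law, $\varphi$ for its density, and $\psi(t)=\exp(-\|t\|^2/2)$. Furthermore, for $a>0$,
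$$w_a(t)=\exp(-a\|t\|^2),\qquad \|f\|_a^2=\int|f|^2w_a\,{\rm d}t,\qquad L=\Delta-(\|t\|^2-d).$$
The square integrable solutions of $Lf=0$ are the multiples of $\psi$. Single estimation [3] and double estimation [4] in this equation lead to the affine invariant statistics
$$T_{n,a}=n\|\Delta(\psi_n-\psi)\|_a^2,\qquad U_{n,a}=n\|L\psi_n\|_a^2=n\|L(\psi_n-\psi)\|_a^2 .$$
The usual benchmark is the BHEP statistic, which is a multiple of $B_{n,a}=n\|\psi_n-\psi\|_a^2$, see [1, 11]. We denote the three tests by $T_a$, $U_a$ and $B_a$.

The results of [3, 4] do not separate $T_a$ from $U_a$. Both statistics have limit null distributions of the same type, both are asymptotically normal under fixed alternatives, and both approach the same measures of kurtosis and skewness as $a\to0$ and $a\to\infty$. On the basis of simulations, [4] recommends $T_a$. Efficiency results for tests of this kind concern individual families of alternatives, see [7, 16] and the survey [6]. By a theorem of Janssen [13], no test has high local power in all directions.

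Following Hodges and Lehmann [12], we ask how much can be lost in the worst case by using one test in place of another. Let $\mathcal K_{V|W}(N)$ be the largest sample size that the test $V$ needs against an alternative for which the test $W$ needs at most $N$ observations. A formal definition is given in Section 2. Our main result is that, for $d\ge2$ and $N\to\infty$,
$$\log\mathcal K_{T_a|U_a}(N)\asymp N^{1/(d+3)}\qquad\text{for each }a>0,\tag{1}$$
whereas
$$\mathcal K_{U_a|T_a}(N)\ \begin{cases}\ \asymp N,& a<1,\ d\le3,\\ \ \asymp N\log\log N,& a<1,\ d=4,\\ \ \asymp N(\log N)^{(d-4)/2},& a<1,\ d\ge5,\\ \ =N^{\kappa(a)+o(1)},& a\ge1.\end{cases}\tag{2}$$
Here, $\asymp$ means that the ratio stays between positive constants, and
$$\kappa(a)=\frac{\log\frac{\omega+1}{\omega-1}}{\log\frac{2+\omega}{2-\omega}},\qquad \omega=\sqrt{1+1/a}.\tag{3}$$
For tuning parameters used in [4], we have $\kappa(1)=1$, $\kappa(2)\approx1.61$, $\kappa(3)=2$ and $\kappa(5)\approx2.51$. Both (1) and (2) remain true if the reference test is $B_a$. Thus, in the worst case, double estimation is by far the safer option.

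Two mechanisms produce these losses. First, a differential equation may have solutions that are not Fourier transforms of finite measures but have a finite norm $\|\cdot\|_a$. Alternatives can imitate such solutions. This happens for $\Delta$ with each $a$, and for $L$ if $a>1$. Second, a doubly estimated equation is homogeneous, and in higher dimensions the statistic has only weak control of the initial condition $f(0)=1$. In both cases, it is the positivity of a probability measure that limits the loss.

Section 2 reduces sample sizes to population distances. Section 3 treats the initial condition for a general doubly estimated equation and proves (2) for $a<1$. The case $a\ge1$ is the subject of Section 4, and (1) is proved in Section 5. Section 6 deals with Pitman efficiencies and with $d=1$, and Section 7 concludes.

## 2 Sample sizes and population distances

A probability measure $\mu$ on $\mathbb R^d$ is *standardized* if it has mean zero and covariance matrix ${\rm I}_d$. We put $\widehat\mu(t)=\int\exp({\rm i}t^\top x)\,\mu({\rm d}x)$ and $u_\mu=\widehat\mu-\psi$. The centered ball of radius $R$ is denoted by $\mathbb B_R$.

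An *operator of order $m$* is a finite tuple $D$ of real linear combinations of the operators $t^j\partial^k$, where $j,k$ are multi-indices with $|j|+|k|\le m$. Let $\mathbb H_a^m$ be the Hilbert space with norm given by
$$\|f\|_{a,m}^2=\sum_{|j|+|k|\le m}\|t^j\partial^kf\|_a^2 .$$

Fix $0<\alpha<\beta<1$. The *test* $V=(D,a)$ rejects $H_0$ if $V_n=n\|D(\psi_n-\psi)\|_a^2$ exceeds the $(1-\alpha)$-quantile of its null distribution. We always require $D$ to be characterizing: if $\mu$ is standardized, has moments of order $m$ and satisfies $Du_\mu=0$, then $\mu=\gamma$. For $\Delta$ this follows from Liouville's theorem, and for $L$ from Lemma 3.1 below.

Fix $p\ge\max(6,2m+2)$, where $m$ is the largest order under consideration, and fix $M>\int\|x\|^p\,{\rm d}\gamma$. For $B_a$, $T_a$ and $U_a$ we may take $p=6$. Let $\mathcal P$ be the class of standardized, absolutely continuous laws $P$ with $\int\|x\|^p\,{\rm d}P\le M$. Let $N_V(P)$ be the smallest $N\ge d+1$ such that the power of $V$ against $P$ is at least $\beta$ for each $n\ge N$. We define
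$$\mathcal K_{V|W}(N)=\sup\{N_V(P):\ P\in\mathcal P\setminus\{\gamma\},\ N_W(P)\le N\}.$$

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d,p,M,\alpha,\beta$ and the tests, but never on the underlying distribution. Throughout, $N$ and $R$ are sufficiently large, and $\varepsilon>0$ is sufficiently small.

Finally, let $\mathcal G$ be the set of bounded nonzero elements of $L^2(\gamma)$ that are orthogonal to all polynomials of degree at most two. For $g\in\mathcal G$ and small $\theta$, the law $(1+\theta g)\gamma$ belongs to $\mathcal P$.

**Proposition 2.1.** *For each test $V=(D,a)$, we have*
$$c\le N_V(P)\,\|Du_P\|_a^2\le C,\qquad P\in\mathcal P\setminus\{\gamma\}.$$

*Proof.* We use a uniform version of the linearization in [3, 11]. Let the sample of size $n$ be drawn from $P_n\in\mathcal P$, where $n$ may run through a subsequence. Put $Z_n=\sqrt nD(\psi_n-\widehat P_n)$.

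Let $\Psi(x)$ be the result of applying $D$ to $t\mapsto\exp({\rm i}t^\top x)$. With respect to $\|\cdot\|_a$, the map $\Psi$ is twice continuously differentiable, and $\Psi,\Psi',\Psi''$ are $O(1+\|x\|^m)$. We have $Y_{n,j}-X_j=A_nX_j+b_n$, where
$$\sqrt n(A_n,b_n)=-\frac1{\sqrt n}\sum_{j=1}^n\Big(\tfrac12(X_jX_j^\top-{\rm I}_d),\,X_j\Big)+o_{\mathbb P}(1)=O_{\mathbb P}(1).$$
Expand $\Psi(Y_{n,j})$ around $X_j$. The second order terms contribute $O_{\mathbb P}(n^{-3/2})\sum_j(1+\|X_j\|)^{m+2}=o_{\mathbb P}(1)$ to $Z_n$. In the first order terms, Chebyshev's inequality allows us to replace sample means with expectations, since $p\ge2m+2$. Hence $Z_n=n^{-1/2}\sum_j\zeta_{P_n}(X_j)+o_{\mathbb P}(1)$, where
$$\zeta_P(x)=\Psi(x)-\int\Psi\,{\rm d}P-\int\Psi'(y)\big\{\tfrac12(xx^\top-{\rm I}_d)y+x\big\}\,P({\rm d}y).$$
These summands are centered and have bounded second moments, so $\|Z_n\|_a=O_{\mathbb P}(1)$.

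If $P_n\to\gamma$ weakly, Skorokhod's representation and the moment bound give random vectors $X^{(n)}\sim P_n$ and $X\sim\gamma$ with $\mathbb E\|\zeta_{P_n}(X^{(n)})-\zeta_\gamma(X)\|_a^2\to0$. Consequently, $Z_n$ has the same Gaussian limit $Z$ as under $H_0$. This limit is not zero, because $\int\zeta_\gamma g\,{\rm d}\gamma=D\widehat{g\varphi}\ne0$ for $g\in\mathcal G$. The distribution function of $\|Z\|_a^2$ is thus continuous and strictly increasing on $[0,\infty)$, and the critical values converge.

Now $V_n=\|Z_n+\sqrt nDu_{P_n}\|_a^2$. If $n\|Du_{P_n}\|_a^2\to\infty$, the power therefore tends to one. Since $\|Du_P\|_a$ is bounded on $\mathcal P$, the upper bound follows.

If $n\|Du_{P_n}\|_a^2\to0$, each weak limit point $\mu$ of $(P_n)$ is standardized and satisfies $Du_\mu=0$. Then $P_n\to\gamma$, and the power tends to $\alpha$. If the lower bound were false, there would be such a sequence with $n\ge N_V(P_n)$, which contradicts $\alpha<\beta$. ∎

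## 3 Double estimation and the initial condition

Double estimation corresponds to operators with $D\psi=0$. We call such an operator of order $m$ *coercive for $a$* if
$$\inf_{\lambda\in\mathbb C}\|f+\lambda\psi\|_{a,m}\le C\|Df\|_a,\qquad f\in\mathbb H_a^m.\tag{4}$$
The *symbol* $\sigma_D(t,\xi)$ is obtained by retaining the terms of $D$ with $|j|+|k|=m$ and replacing $\partial$ with ${\rm i}\xi+at$.

**Lemma 3.1.**

a) *Suppose that $\sigma_D(t,\xi)\ne0$ for each real $(t,\xi)\ne(0,0)$. Then the kernel $\mathcal Z$ of $D$ in $\mathbb H_a^m$ is finite-dimensional, its elements are smooth and $O(w_a^{-1/2})$, and $\inf_{z\in\mathcal Z}\|f-z\|_{a,m}\le C\|Df\|_a$.*

b) *The operator $L$ is coercive for each $a<1$, and $\nabla+t$ is coercive for each $a>0$.*

*Proof.* a) Let $Q^m$ be the space defined like $\mathbb H_a^m$, but without a weight, and let $Q^{-m}$ be its dual. We use the following standard fact, see [15, §25]. If a scalar operator of order $2m$ has a principal symbol without zeros on $\mathbb R^{2d}\setminus\{0\}$, then it is a Fredholm operator from $Q^m$ to $Q^{-m}$, and its kernel consists of Schwartz functions.

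Multiplication by $w_a^{1/2}$ maps $\mathbb H_a^m$ isomorphically onto $Q^m$. It turns $D$ into an operator $\widetilde D$ with principal symbol $\sigma_D$. The quoted fact applies to $\widetilde D^*\widetilde D$, which has the same kernel as $\widetilde D$. Since $\|\widetilde D^*\widetilde Dv\|_{Q^{-m}}\le C\|\widetilde Dv\|_{L^2}$, the assertion follows.

b) For $\nabla+t$, the symbol is ${\rm i}\xi+(a+1)t$, and the kernel is spanned by $\psi$. For $L$ we have
$$\sigma_L(t,\xi)=-\|\xi\|^2-(1-a^2)\|t\|^2+2{\rm i}at^\top\xi,\tag{5}$$
so that a) applies if $a<1$. Let $f\in\mathcal Z$ be real, and choose $b\in(a,1)$. Outside a large ball, $L\exp(\pm b\|t\|^2/2)<0$ and $d-\|t\|^2<0$. There, the maximum principle gives
$$|f(t)|\le C_f\exp(-b\|t\|^2/2)+\eta\exp(b\|t\|^2/2)\qquad\text{for each }\eta>0.$$
Thus $f$ is square integrable, and hence a multiple of $\psi$. ∎

If $d\ge2m$, evaluation at the origin is not continuous on $\mathbb H_a^m$. The condition $u_\mu(0)=0$ alone then gives no bound on the constant $\lambda$ in (4). The next lemma obtains one from positivity. Put
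$$\ell_k(x)=\begin{cases}1,&k<0,\\ \log\log x,&k=0,\\ (\log x)^{k/2},&k>0,\end{cases}\qquad\quad I_m(R)=\int_{\mathbb B_R}(1+\|x\|^2)^{-m}\,{\rm d}x .$$
If $R^2\asymp\log x$, then $I_m(R)\asymp\ell_{d-2m}(x)$.

**Lemma 3.2.** *Let $a>0$, $m\ge0$ and $\lambda\in\mathbb R$. Let $\mu$ be standardized with $\|u_\mu+\lambda\psi\|_{a,m}\le\varepsilon$, and put $R^2=4(1+a)\log(1/\varepsilon)$. Then*
$$|\lambda|+\frac1{R^2}\int_{\|x\|>R}\|x\|^2\,{\rm d}\mu\le C\varepsilon\,\ell_{d-2m}(1/\varepsilon)^{1/2}.$$

*Proof.* Since $|u_\mu|\le2$, we have $|\lambda|\le C$. Let $\varphi_s$ be the density of ${\rm N}_d(0,s{\rm I}_d)$. The function $q=\mu*\varphi_a-(1-\lambda)\varphi_{1+a}$ has Fourier transform $(u_\mu+\lambda\psi)w_a^{1/2}$. Plancherel's theorem and the Cauchy–Schwarz inequality yield
$$J:=\int_{\mathbb B_R}|q|\,{\rm d}x\le C\varepsilon I_m(R)^{1/2}.$$
Moreover, $\int q\,{\rm d}x=\lambda$, $\int\|x\|^2q\,{\rm d}x=\lambda d(1+a)$ and $q\ge-C\varphi_{1+a}$. By the choice of $R$, we have $\int_{\|x\|>R}\|x\|^2\varphi_{1+a}\,{\rm d}x\le\varepsilon$. Therefore,
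$$J':=\int_{\|x\|>R}\|x\|^2|q|\,{\rm d}x\le\int_{\|x\|>R}\|x\|^2q\,{\rm d}x+C\varepsilon\le C|\lambda|+R^2J+C\varepsilon .$$
We also have $|\lambda|\le J+J'/R^2$. Since $R$ is large, these inequalities give $|\lambda|+J'/R^2\le C(J+\varepsilon)$.

Finally, if $Z\sim\gamma$, then $\|x+\sqrt aZ\|\ge\|x\|$ with probability at least $1/2$. Hence $\int_{\|x\|>R}\|x\|^2\,{\rm d}\mu\le2J'+C\varepsilon$. ∎

**Theorem 3.3.** *Let $V=(D,a)$ be a test of order $m$ with $D\psi=0$. Let $W=(D',b)$ be a test of order at most $m$, where $b\ge a$.*

a) *Suppose that $D$ is coercive for $a$. Then each standardized $\mu$ with moments of order $m$ and $\|Du_\mu\|_a\le\varepsilon$ satisfies*
$$\|u_\mu\|_{a,m}^2\le C\varepsilon^2\ell_{d-2m}(1/\varepsilon).\tag{6}$$
*Moreover, $\mathcal K_{V|W}(N)\le CN\ell_{d-2m}(N)$.*

b) *If $D'\psi\ne0$, then $\mathcal K_{V|W}(N)\ge cN\ell_{d-2m}(N)$, whether or not $D$ is coercive.*

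*Proof.* a) By (4), there is a $\lambda$ with $\|u_\mu+\lambda\psi\|_{a,m}\le C\varepsilon$. Since $u_\mu(-t)=\overline{u_\mu(t)}$, we may take $\lambda$ to be real. Lemma 3.2 now gives (6).

Let $N_W(P)\le N$ and $\varepsilon=\|Du_P\|_a$. If $\varepsilon$ is not small, $N_V(P)$ is bounded. Otherwise, Proposition 2.1 and (6) yield
$$c/N\le\|D'u_P\|_b^2\le C\varepsilon^2\ell_{d-2m}(1/\varepsilon).$$
Hence $N_V(P)\le C\varepsilon^{-2}\le CN\ell_{d-2m}(N)$.

b) If $d<2m$, fix $g\in\mathcal G$ and apply Proposition 2.1 to $(1+CN^{-1/2}g)\gamma$.

Let $d\ge2m$. Fix a bounded radial function $\chi$ that vanishes outside $\mathbb B_1$ and satisfies $\int\chi\,{\rm d}x=0$ and $\int\|x\|^2\chi\,{\rm d}x=1$. Put
$$k_R(x)=\frac{{\bf 1}\{\|x\|\le R\}}{I_m(R)(1+\|x\|^2)^m}+s_RR^{-d-2}\chi(x/R),$$
where $s_R$ is chosen so that $\int\|x\|^2k_R\,{\rm d}x=d$. Then $\int k_R\,{\rm d}x=1$ and $|s_R|\le CR^{d+2-2m}/I_m(R)$. Since $R^{d-2m}\le CI_m(R)$, we obtain $|k_R|\le C$ and, by Plancherel's theorem,
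$$\|\widehat k_R\|_{a,m}^2\le C\int(1+\|x\|^2)^mk_R^2\,{\rm d}x\le\frac C{I_m(R)}\longrightarrow0 .$$
With $\delta=\exp(-R^2)$, the function $(1-\delta)\varphi+\delta k_R$ is nonnegative, and it is the density of some $P\in\mathcal P$. We have $u_P=\delta(\widehat k_R-\psi)$, whence
$$\|Du_P\|_a^2\le C\delta^2/I_m(R),\qquad\|D'u_P\|_b^2\ge c\delta^2 .$$
Choose $R$ so that $\delta^2=C/N$ with a large $C$, and apply Proposition 2.1. ∎

The choice $D=L$ and $m=2$ gives the first three lines of (2).

**Corollary 3.4.** *If $a<1$, $b\ge a$ and $W\in\{T_b,B_b\}$, then $\mathcal K_{U_a|W}(N)\asymp N\ell_{d-4}(N)$.*

The empirical distribution of $Y_{n,1},\ldots,Y_{n,n}$ is standardized, so (6) also holds for each data set. For $a<1$ and $d\le3$, it gives $T_{n,a}+B_{n,a}\le CU_{n,a}$, where $C$ depends neither on $n$ nor on the data.

The operator $\nabla+t$ yields the kernel Stein test [2, 14] with a Gaussian kernel, applied to the scaled residuals. By Theorem 3.3, its worst case relative to $B_a$ is of order $N\ell_{d-2}(N)$ for each $a>0$. Part b) is a quantitative relative of an observation of Gorham and Mackey [9], who showed that such discrepancies can overlook mass that escapes to infinity if $d\ge3$.

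One additional term removes the logarithmic loss. It involves a statistic that Henze [10] obtained from the BHEP statistic under extreme smoothing. Let $U_a^*$ be the test based on
$$U_{n,a}^*=U_{n,a}+n\Big(\frac1n\sum_{j=1}^n\exp\big(-\|Y_{n,j}\|^2/2\big)-2^{-d/2}\Big)^2 .$$

**Corollary 3.5.** *Let $a<1$, and let $W=(D',b)$ be any test of order at most two with $b\ge a$. In each dimension, $N_{U_a^*}(P)\le CN_W(P)$ for all $P\in\mathcal P\setminus\{\gamma\}$.*

*Proof.* The new term equals $n(\int(\psi_n-\psi)\,{\rm d}\gamma)^2$. Since $a<1$, the functional $f\mapsto\int f\,{\rm d}\gamma$ is continuous with respect to $\|\cdot\|_a$, and it does not vanish at $\psi$. Thus (4) gives $\|f\|_{a,2}\le C(\|Lf\|_a+|\int f\,{\rm d}\gamma|)$. The proof of Proposition 2.1 applies to $U_a^*$ if we append the coordinate $\exp(-\|x\|^2/2)$ to $\Psi(x)$. ∎

## 4 The test $U_a$ in the case $a\ge1$

In this section, $d\ge2$. Consider the harmonic polynomial $H(t)=t_1^3-3t_1t_2^2$, and put
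$$G(t)=H(t)\int_0^1{\rm e}^{(s-1/2)\|t\|^2}s^{1/2}(1-s)^{(d+1)/2}\,{\rm d}s.\tag{7}$$
If $L$ is applied under the integral sign, the integrand becomes the derivative with respect to $s$ of
$$-4H(t)\,{\rm e}^{(s-1/2)\|t\|^2}s^{3/2}(1-s)^{(d+3)/2}.$$
Hence $LG=0$. Moreover, $G\in\mathbb H_a^2$ if $a>1$. We will find out how closely $u_\mu$ can imitate a multiple of $G$.

Until Theorem 4.3, let $a>1$. With $\omega$ as in (3), put
$$\varrho=\frac{\omega-1}{\omega+1},\qquad\vartheta=\frac{2-\omega}{2+\omega},\qquad A=a\omega .$$
Then $\kappa(a)=\log\varrho/\log\vartheta$ and $0<\varrho<\vartheta<1$. Direct computation gives
$$A\,\frac{1-\varrho/\vartheta}{1+\varrho/\vartheta}=a-1.\tag{8}$$

Let $h_j$, $j\in\mathbb N_0^d$, be the orthonormal Hermite functions, see [17]. They are bounded by one. For $|s|<1$, they satisfy Mehler's formula
$$\sum_js^{|j|}h_j(x)h_j(y)=\big(\pi(1-s^2)\big)^{-d/2}\exp\Big(-\frac{(1+s^2)(\|x\|^2+\|y\|^2)-4sx^\top y}{2(1-s^2)}\Big).\tag{9}$$
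Put
$$e_j(t)=A^{d/4}h_j(\sqrt A\,t)\,{\rm e}^{a\|t\|^2/2},\qquad f_j(x)=h_j(\sqrt\omega\,x)\,{\rm e}^{\|x\|^2/2}.$$
The $e_j$ form an orthonormal basis for the scalar product $\langle\cdot,\cdot\rangle$ belonging to $\|\cdot\|_a$. Since $Q^2$ is the domain of the harmonic oscillator,
$$\|f\|_{a,2}^2\asymp\sum_j(1+|j|)^2|\langle f,e_j\rangle|^2.\tag{10}$$
Let $E_k$ be the span of $\{e_j:|j|\le k\}$. It consists of the polynomials of degree at most $k$, multiplied by $\exp(-(A-a)\|t\|^2/2)$. In particular, $LE_k\subset E_{k+2}$.

With positive constants $c_1,c_2$ that do not depend on $j$, we have
$$\widehat{e_jw_a}=c_1{\rm i}^{|j|}\varrho^{|j|/2}f_j,\qquad \widehat{h_j(\sqrt\omega\,\cdot)\varphi}=c_2{\rm i}^{|j|}\varrho^{|j|/2}e_j.\tag{11}$$
It suffices to check this for one coordinate, using the generating function $\exp(2xy-y^2)$ of the Hermite polynomials. The two Gaussian integrals that arise are constant multiples of
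$$\exp\big(\varrho y^2+2{\rm i}\sqrt{\varrho\omega}\,xy-(\omega-1)x^2/2\big)\quad\text{and}\quad\exp\big(\varrho y^2+2{\rm i}\sqrt{\varrho A}\,ty-(A-a)t^2/2\big).$$
These are the generating functions of the right-hand sides. Display (11) is the classical diagonalization of a Gaussian kernel; see [5] for spectral results on such kernels in connection with BHEP tests.

The next two lemmas show that $u_\mu$ is close to $E_k$ for a specific $k$ if $Lu_\mu$ is small. As in the Chebyshev–Markov–Stieltjes inequalities [8], positivity enters through majorants that are sums of squares. Our majorants are radial, which is useful because $Lf=0$ has no smooth radial solutions other than the multiples of $\psi$.

**Lemma 4.1.** *For each $j\in\mathbb N_0^d$ and $x\in\mathbb R^d$,*
$$|h_j(\sqrt2\,x)|\le C(1+|j|)^C\sum_{|l|\le|j|/2+d}h_l(x)^2 .$$

*Proof.* By taking products, it suffices to treat one variable. Two applications of (9) give
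$$\sum_{k\ge0}(-s)^kh_{2k}(0)h_{2k}(\sqrt2\,x)=\frac{\exp\big(-\frac{1-s}{1+s}x^2\big)}{\sqrt{\pi(1+s)}}=\sqrt{1-s}\,\sum_{l\ge0}s^lh_l(x)^2 .$$
The Taylor coefficients of $\sqrt{1-s}$ are bounded by one, and $|h_{2k}(0)|\ge c(1+k)^{-1/4}$. Hence
$$|h_{2k}(\sqrt2\,x)|\le C(1+k)^{1/4}\sum_{l\le k}h_l(x)^2.$$
The recursion $yh_l(y)=\sqrt{(l+1)/2}\,h_{l+1}(y)+\sqrt{l/2}\,h_{l-1}(y)$ implies
$$|h_{2k+1}(y)|\le\sqrt2\,|y|\sum_{l\le k}|h_{2l}(y)|,\qquad|x|\,h_l^2\le\sqrt{l+1}\,\big(h_{l-1}^2+h_l^2+h_{l+1}^2\big).$$
These inequalities settle the case of odd indices. ∎

In what follows, $\Lambda=\log(1/\varepsilon)$, and $x\lesssim y$ means $x\le C\Lambda^Cy$.

**Lemma 4.2.** *Let $\mu$ be standardized with $\|Lu_\mu\|_a\le\varepsilon$. Let $\bar u$ be the average of $u_\mu$ over all rotations, and put $k=\lceil2\Lambda/\log(1/\varrho)\rceil$. Then $\|\bar u\|_a\lesssim\varepsilon$, and there is a $v\in E_k$ with $\|u_\mu-v\|_{a,2}\lesssim\varepsilon$.*

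*Proof.* The rotation average $\bar\mu$ of $\mu$ is standardized, $\bar u=u_{\bar\mu}$ is real, and $\|L\bar u\|_a\le\varepsilon$. Regard $\bar u$ as a function of $r=\|t\|$, and put $y=\bar u'+r\bar u$. Then $y(0)=0$ and $L\bar u=y'+((d-1)/r-r)y$. Integration by parts gives
$$\langle L\bar u,y\rangle=\int\Big(\frac{d-1}{2r}+(a-1)r\Big)y^2w_a\,{\rm d}t\ge c\|y\|_a^2,$$
so that $\|y\|_a\le C\varepsilon$. We have $|y|=\psi\|\nabla(\bar u/\psi)\|$. Poincaré's inequality for the Gaussian weight $w_{a+1}$ therefore provides a real $\lambda$ with $\|\bar u+\lambda\psi\|_a\le C\varepsilon$. Lemma 3.2, applied to $\bar\mu$ with $m=0$, now shows that
$$\|\bar u\|_a\lesssim\varepsilon,\qquad\int_{\|x\|>R}\|x\|^2\,{\rm d}\mu\lesssim\varepsilon\tag{12}$$
for some $R$ with $R^2\asymp\Lambda$.

Next, put
$$F_j(x)={\rm e}^{\|x\|^2/2}\sum_{|l|\le|j|/2+d}h_l\big(\sqrt{\omega/2}\,x\big)^2 .$$
This function is radial by (9), and $|f_j|\le C(1+|j|)^CF_j$ by Lemma 4.1. Orthonormality gives $\int F_j\,{\rm d}\gamma\le C(1+|j|)^d$. Furthermore, $F_j$ is a linear combination of the $f_l$ with $|l|\le|j|+2d$. Its coefficients are bounded by $C(1+|j|)^d$, because $\|h_l^2\|_{L^2}\le1$.

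The first identity in (11) shows that each finite signed measure $\nu$ satisfies
$$|\langle\widehat\nu,e_l\rangle|=c_1\varrho^{|l|/2}\Big|\int f_l\,{\rm d}\nu\Big|.\tag{13}$$
With $\nu=\bar\mu-\gamma$, we conclude that
$$\int F_j\,{\rm d}\mu=\int F_j\,{\rm d}\bar\mu\le C(1+|j|)^C\big(1+\varrho^{-|j|/2}\|\bar u\|_a\big).\tag{14}$$

Let $\mu_R$ be the restriction of $\mu$ to $\mathbb B_R$, and put $u_R=\widehat\mu_R-\psi$. By (12), $\|u_\mu-u_R\|_{a,2}\lesssim\varepsilon$. From (12)–(14), we obtain
$$|\langle u_R,e_j\rangle|\lesssim(1+|j|)^C\big(\varrho^{|j|/2}+\varepsilon\big).$$
Since $|f_j|\le\exp(R^2/2)\le\varepsilon^{-C}$ on $\mathbb B_R$, (13) also gives
$$|\langle u_R,e_j\rangle|\le C(1+|j|)^C\varrho^{|j|/2}\varepsilon^{-C}.$$
Let $v$ be the orthogonal projection of $u_R$ onto $E_k$. In (10), use the first bound for $k<|j|\le C_0\Lambda$, where $\varrho^{|j|/2}\le\varepsilon$, and use the second for $|j|>C_0\Lambda$. If $C_0$ is a large constant, the result is $\|u_R-v\|_{a,2}\lesssim\varepsilon$. ∎

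**Theorem 4.3.** *Let $d\ge2$, $b\ge a\ge1$ and $W\in\{T_b,B_b\}$. Then*
$$\lim_{N\to\infty}\frac{\log\mathcal K_{U_a|W}(N)}{\log N}=\kappa(a).$$

*Proof.* By Proposition 2.1, the upper bound follows if we show that, uniformly over standardized $\mu$,
$$\|Lu_\mu\|_a\le\varepsilon\quad\Longrightarrow\quad\|u_\mu\|_{a,2}\le\varepsilon^{1/\kappa(a)-o(1)}.\tag{15}$$

*The case $a=1$.* Since $|Lu_\mu(t)|\le C(1+\|t\|^2)$, Hölder's inequality gives $\|Lu_\mu\|_{a'}\le C\varepsilon^\theta$ whenever $0<\theta<a'<1$. Now (6), applied with $a'$, yields (15). The lower bound is contained in Theorem 3.3 b).

*Upper bound for $a>1$.* Fix $s\in(0,\varrho/\vartheta)$. By (8), there is an $a'\in(0,1)$ with $A(1-s)/(1+s)>a-a'$. Then (9) shows that $\sum_js^{|j|}\|e_j\|_{a'}^2<\infty$. By the Cauchy–Schwarz inequality,
$$\|z\|_{a'}\le Cs^{-k/2}\|z\|_a,\qquad z\in E_k,\ k\ge0 .$$
Take $k$ and $v$ from Lemma 4.2. We have $Lv\in E_{k+2}$ and $\|Lv\|_a\lesssim\varepsilon$, whence $\|Lv\|_{a'}\lesssim s^{-k/2}\varepsilon$. Since $L$ is coercive for $a'$, there is a $\lambda$ with
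$$\|u_\mu+\lambda\psi\|_{a,2}\le\|u_\mu-v\|_{a,2}+\|v+\lambda\psi\|_{a',2}\lesssim s^{-k/2}\varepsilon .$$
Averaging over rotations and using $\|\bar u\|_a\lesssim\varepsilon$, we see that $|\lambda|\lesssim s^{-k/2}\varepsilon$. Therefore,
$$\|u_\mu\|_{a,2}\lesssim s^{-k/2}\varepsilon\le C\varepsilon^{1-\log s/\log\varrho}.$$
As $s\uparrow\varrho/\vartheta$, the exponent tends to $1/\kappa(a)$. This proves (15).

*Lower bound for $a>1$.* Let $|\eta|\le1/2$. In one variable,
$$\int{\rm e}^{\eta t^2}{\rm e}^{2\sqrt Aty-y^2}{\rm e}^{-(A+a)t^2/2}\,{\rm d}t=\sqrt{\frac{2\pi}{A+a-2\eta}}\;{\rm e}^{\tau y^2},\qquad\tau=\frac{A-a+2\eta}{A+a-2\eta}.$$
As $\eta$ increases from $-1/2$ to $1/2$, $\tau$ increases from $-\varrho$ to $\varrho/\vartheta$. Comparing coefficients and using $\binom{2l}l\le4^l$, we get $|\langle\exp(\eta\|\cdot\|^2),e_j\rangle|\le C(\varrho/\vartheta)^{|j|/2}$, uniformly in $\eta$. By (7) and the recursion for Hermite functions,
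$$|\langle G,e_j\rangle|\le C(1+|j|)^{3/2}(\varrho/\vartheta)^{|j|/2}.\tag{16}$$

Let $G_k$ be the orthogonal projection of $G$ onto $E_k$. This projection commutes with orthogonal transformations. Like $G$, the function $G_k$ thus restricts to a spherical harmonic of degree three on each centered sphere. In particular, $G_k$ is odd, and its derivatives of order at most two vanish at the origin.

By (11), ${\rm i}G_k=\widehat{g_k\varphi}$, where
$$g_k(x)=c_2^{-1}\sum_{|j|\le k}{\rm i}^{1-|j|}\varrho^{-|j|/2}\langle G,e_j\rangle h_j(\sqrt\omega\,x).$$
Only odd $|j|$ contribute, so $g_k$ is real and odd. It belongs to $\mathcal G$ for large $k$, and (16) gives $|g_k|\le Ck^C\vartheta^{-k/2}=:1/\delta_k$. Hence $P_k=(1+\delta_kg_k)\gamma\in\mathcal P$ and $u_{P_k}={\rm i}\delta_kG_k$.

From $LG=0$, (10) and (16), we obtain
$$\|Lu_{P_k}\|_a=\delta_k\|L(G_k-G)\|_a\le Ck^C\varrho^{k/2}.$$
On the other hand, $G_k\to G$ in $\mathbb H_a^2$, and neither $G$ nor $\Delta G=(\|t\|^2-d)G$ is zero. Thus $\|u_{P_k}\|_b$ and $\|\Delta u_{P_k}\|_b$ are at least $c\delta_k$. Proposition 2.1 yields
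$$N_W(P_k)\le Ck^C\vartheta^{-k},\qquad N_{U_a}(P_k)\ge ck^{-C}\varrho^{-k}.$$
Given $N$, take the largest $k$ for which the first bound is at most $N$. ∎

## 5 Single estimation

The lower bound in (1) is not peculiar to the Laplace operator. It holds whenever the estimated part of the equation is a single homogeneous operator with constant coefficients.

**Theorem 5.1.** *Let $d\ge2$, and let $a,b>0$ be arbitrary.*

a) *If $V=(Q(\partial),a)$ is a test, where $Q$ is a real homogeneous polynomial of positive degree, then $\log\mathcal K_{V|B_b}(N)\ge cN^{1/(d+3)}$.*

b) *For $W\in\{U_b,B_b\}$, we have $\log\mathcal K_{T_a|W}(N)\asymp N^{1/(d+3)}$.*

*Proof. Lower bounds.* Since $d\ge2$, the operator $Q(\partial)$ maps the cubic forms into a space of smaller dimension. Hence there is a real cubic form $H\ne0$ with $Q(\partial)H=0$. Put
$$\nu_R(x)=H(\partial)\Big[{\rm e}^{-\|x\|^2}(2\pi)^{-d}\int_{\mathbb B_R}\cos(t^\top x)\,{\rm d}t\Big].$$
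This function is real and odd, and $|\nu_R|\le CR^{d+3}\varphi$. Its Fourier transform is ${\rm i}Hm_R$, where $m_R={\bf 1}_{\mathbb B_R}*\varphi_2$. The derivatives of $Hm_R$ of order at most two vanish at the origin. With $\delta=cR^{-d-3}$, the function $\varphi+\delta\nu_R$ is therefore the density of some $P\in\mathcal P$, and $u_P={\rm i}\delta Hm_R$.

The function $1-m_R$ and each of its derivatives are bounded uniformly in $R$, and they are $O(\exp(-cR^2))$ on $\mathbb B_{R/2}$. Consequently,
$$\|Q(\partial)u_P\|_a=\delta\,\big\|Q(\partial)\big(H(1-m_R)\big)\big\|_a\le C\exp(-cR^2).$$
Moreover, $u_P/\delta\to{\rm i}H$ in $\mathbb H_b^2$. Since $H\ne0$ and $LH\ne0$, both $\|u_P\|_b$ and $\|Lu_P\|_b$ are at least $c\delta$. The lower bounds in a) and b) follow from Proposition 2.1 with $R^{2(d+3)}=cN$.

*Upper bound.* Let $P\in\mathcal P$, $u=u_P$ and $\|\Delta u\|_a\le\varepsilon$. Put $R^2=\log(1/\varepsilon)/(9a)$. In view of Proposition 2.1, it suffices to prove
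$$\|u\|_{b,2}\le CR^{-d-3}.\tag{17}$$

The $L^2$-norm of $\Delta u$ over $\mathbb B_{3R}$ is at most $\varepsilon^{1/2}$. By the moment bound, the derivatives of $u$ up to order four are uniformly bounded. Interpolation on unit balls thus gives $|\Delta u|+\|\nabla\Delta u\|\le C\varepsilon^c$ on $\mathbb B_{2R}$.

Multiply $\Delta u$ by a smooth cutoff function with bounded gradient that equals one on $\mathbb B_R$ and vanishes outside $\mathbb B_{2R}$. Let $v$ be the Newtonian potential of the product. The fundamental solution of $\Delta$ and its gradient have absolute integrals $O(R^3)$ over $\mathbb B_{3R}$. Hence $v$ and its derivatives up to order two are $O(\varepsilon^c)$ on $\mathbb B_R$, with a smaller $c$.

The function $h=u-v$ is harmonic on $\mathbb B_R$. Since $P$ is standardized, $h$ and its derivatives up to order two are $O(\varepsilon^c)$ at the origin.

We now use positivity. Let $\chi$ be a smooth radial probability density supported in $\mathbb B_{1/2}$ with $\widehat\chi\ge0$, and put $\chi_R=R^{-d}\chi(\cdot/R)$. For each $t$,
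$$|u*\chi_R(t)|\le\int\widehat\chi(Rx)\,(P+\gamma)({\rm d}x)=u*\chi_R(0)+2\int\widehat\chi(Rx)\,\gamma({\rm d}x).$$
The last integral is $O(R^{-d})$. By the mean value property, $u*\chi_R=h+O(\varepsilon^c)$ on $\mathbb B_{R/2}$. In particular, $u*\chi_R(0)=O(\varepsilon^c)$, and it follows that $|h|\le CR^{-d}$ on $\mathbb B_{R/2}$.

The interior estimates for harmonic functions bound the third derivatives of $h$ by $CR^{-d-3}$ on $\mathbb B_{R/4}$. By Taylor's formula, $u$ and its derivatives up to order two are bounded by $C(1+\|t\|^3)R^{-d-3}$ on this ball. The complement of the ball contributes $O(\exp(-cR^2))$ to $\|u\|_{b,2}$. This proves (17). ∎

The unfavorable alternatives in this proof have a fine structure near their mean. The statistic $T_{n,a}$ suppresses this structure, because $\Delta\psi_n$ weights the $j$th observation with $\|Y_{n,j}\|^2$.

## 6 Pitman efficiencies and the univariate case

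For $g\in\mathcal G$ and $P_\theta=(1+\theta g)\gamma$, the (lower) Pitman efficiency of $V$ relative to $W$ is
$${\rm eff}_{V|W}(g)=\liminf_{\theta\to0}N_W(P_\theta)/N_V(P_\theta).$$
The next result states when there is a positive lower bound of Hodges–Lehmann type.

**Theorem 6.1.**

a) *Let $d\ge2$ and $b\ge a$. Then $\inf_{g\in\mathcal G}{\rm eff}_{U_a|T_b}(g)>0$ if and only if $a<1$ and $d\le3$.*

b) *Let $d\ge2$. Then $\inf_{g\in\mathcal G}{\rm eff}_{T_a|U_b}(g)=0$ for all $a,b>0$.*

c) *Let $d=1$ and $a\ne1$. Then $N_{U_a}(P)\asymp N_{T_a}(P)$, uniformly in $P\in\mathcal P\setminus\{\gamma\}$.*

*Proof.* By Proposition 2.1, the efficiency of $(D,a)$ relative to $(D',b)$ lies between constant multiples of $\|D\widehat{g\varphi}\|_a^2/\|D'\widehat{g\varphi}\|_b^2$. The alternatives constructed in the proofs of Theorems 3.3 b) and 5.1 have the form $(1+g)\gamma$ with $g\in\mathcal G$. This gives b), and it gives a) for $d\ge4$. If $a<1$ and $d\le3$, the assertion follows from (6).

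To complete the proof of a), let $a\ge1$. By (7), $G=\psi H\sum_{l\ge0}q_l\|t\|^{2l}$, where $0<q_l\le C(1+l)^{-(d+3)/2}/l!$. Let $v_k$ result from restricting this sum to $l\le k$. Since $L(\psi f)=\psi(\Delta f-2t^\top\nabla f)$ and $LG=0$, we have $Lv_k=-2(2k+3)q_k\psi H\|t\|^{2k}$. Stirling's formula gives
$$\|Lv_k\|_a^2\le\|Lv_k\|_1^2\le Ck^{-d-1}\frac{\Gamma(2k+3+d/2)}{4^k\,k!^2}\le Ck^{(1-d)/2}\longrightarrow0 .$$
On the other hand, $\Delta v_k\to\Delta G$ locally uniformly, so $\|\Delta v_k\|_b$ stays away from zero.

We have ${\rm i}v_k=\widehat{g\varphi}$, where $g$ is the product of $H$ and a real radial polynomial. Restricting $g$ to a large ball gives an element of $\mathcal G$, and it changes $\widehat{g\varphi}$ arbitrarily little in $\mathbb H_a^2$. Hence the infimum is zero.

c) If $d=1$ and $a\ne1$, neither (5) nor $\sigma_\Delta=({\rm i}\xi+at)^2$ has a nontrivial real zero. Let $D\in\{L,\Delta\}$. By Lemma 3.1 a), there is a solution $z$ of $Dz=0$ with $\|u_P-z\|_{a,2}\le C\|Du_P\|_a$. Since $u_P(0)=u_P'(0)=0$, Sobolev's inequality gives $|z(0)|+|z'(0)|\le C\|Du_P\|_a$. These two values determine $z$. Thus $\|u_P\|_{a,2}\asymp\|Du_P\|_a$ for both operators, and Proposition 2.1 applies. ∎

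## 7 Conclusions and outlook

For $d=1$ and $a\ne1$, the choice between single and double estimation changes the required sample size by at most a constant factor. For $d\ge2$, single estimation can cost more than any power of the sample size, and no fixed tuning parameter prevents this. Double estimation with $a<1$ costs at most a power of a logarithm. The modification $U_a^*$ is within a constant factor of every test of order at most two with the same weight, in each dimension.

If protection against the worst case is the aim, we therefore recommend $U_a^*$ with $a<1$. This does not contradict the simulations in [4], which concern selected alternatives and small samples. Our constants depend on $a$ and $d$, and we have not evaluated them.

The results also show that uniqueness among characteristic functions is a weak guarantee for a test built from a differential equation. One should examine all solutions in the weighted space in which the equation is evaluated, and one should check whether the initial condition is continuous on that space. Tests based on Laplace transforms or moment generating functions could be studied in the same way. It also remains open how (1) and (2) change if $a$ or $d$ varies with the sample size.
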